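# Online Regression at the Statistical Rate for Convex Function Classes via Kernel Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

The difficulty of regression with i.i.d. data is governed by the fat-shattering dimension. With adversarial data it is governed by the sequential fat-shattering dimension, which can be infinitely larger. We determine the polynomial growth rates at which convexity of the function class removes this gap. If a bounded convex class has fat-shattering dimension $O(\gamma^{-p})$ with $p<1$, then its sequential dimension is also $O(\gamma^{-p})$, and its minimax square-loss regret is $O(T^{p/(2+p)})$. No logarithmic factor is lost, and the domain is arbitrary. Consequently, for $2/3<r<1$, a convex class admits i.i.d. excess risk $O(T^{-r})$ if and only if it admits adversarial regret $O(T^{1-r})$. The equivalence fails at $r=2/3$. The proof covers the class by translates of a small reproducing kernel ball and then mixes such covers to control every covariate. At the critical exponent $p=1$, we show that the gap is at most polylogarithmic in the linear dimension of the class.

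## 1 Introduction

Nonparametric regression is studied under two standard protocols. In the statistical protocol, the learner receives an i.i.d. sample, and learnability is characterized by the fat-shattering dimension (Alon et al., 1997). In the online protocol, an adversary chooses the data one point at a time, and the sequential fat-shattering dimension takes its place (Rakhlin et al., 2015). Every online guarantee yields a statistical one. The converse fails already for thresholds on an interval (Littlestone, 1988).

Rakhlin and Sridharan (2014) showed that the two protocols have the same square-loss rates whenever sequential and empirical entropies match. This leaves the problem of deciding when they match. The usual verifications require extra structure, such as a sup-norm cover of the right size or an explicit description of the class as a ball in a well-behaved normed space. Convexity is the standard structural assumption in the statistical theory, but it is insufficient by itself: monotone functions form a convex class that cannot be learned online. We therefore ask:

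> *For which statistical rates is every convex class learnable at the same rate against an adversary?*

**Our contribution.** Among polynomial rates $T^{-r}$ with $0<r<1$, the answer is exactly $r>2/3$. In terms of dimensions, the bound $\mathrm{fat}_\gamma=O(\gamma^{-p})$ implies $\mathrm{sfat}_\gamma=O(\gamma^{-p})$ for all bounded convex classes if and only if $p<1$. The negative direction is the classical example above. The positive direction follows from a general inequality that bounds regret and sequential dimension by the ordinary entropy numbers of a convex class.

The main step is geometric. For a fixed distribution of covariates, we use Pisier's regular ellipsoids to cover the class by few translates of a kernel ball with small trace. The trace is linear in the distribution. A separation argument therefore gives a mixture of covers whose average kernel is small at every point. The learner selects a translate by exponential weights and learns the remainder by gradient descent.

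We also study the boundary. When $p=1$, the gap is at most polylogarithmic in the linear dimension. When $\mathrm{fat}_\gamma=o(1/\gamma)$, online learning is always possible, although it may be arbitrarily slow.

**Paper structure.** Table 1 lists the closest guarantees, and Appendix A reviews the literature. Section 2 gives the setting and Section 3 the algorithm. Section 4 states the main results, and Section 5 treats the critical exponent. Appendix B collects the cited tools, and Appendices C–E contain the proofs. Appendix F shows that sup-norm entropy, eluder dimension, and enclosure in one kernel ball each lose a polynomial factor.

**Table 1.** Guarantees for bounded classes, with $0<p<1$. Risk and regret refer to square loss.

| Work | Hypothesis | Covariates | Conclusion |
|---|---|---|---|
| Mendelson (2002); Koltchinskii (2006) | Convex; uniform $L_2$ entropy $u^{-p}$ | i.i.d. | Excess risk $T^{-2/(2+p)}$ |
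| Rakhlin and Sridharan (2014) | Sequential entropy $u^{-p}$ | Adversarial | Regret $T^{p/(2+p)}$ |
| Gaillard and Gerchinovitz (2015) | Sup-norm entropy $u^{-p}$ | Adversarial | Regret $T^{p/(2+p)}$ |
| Hu et al. (2025) | Convex; polylogarithmic sup-norm entropy | Arbitrary sequences | Polylogarithmic eluder dimension |
| This work | Convex; uniform $L_2$ entropy $u^{-p}$ | Adversarial | Regret $T^{p/(2+p)}$; $\mathrm{sfat}_\gamma=O(\gamma^{-p})$ |

## 2 Problem Setup

**Notation.** We write $\mathcal N(A,B)$ for the least number of translates of $B$ that cover $A$. For a finitely supported distribution $Q$, let $B_Q$ be the closed unit ball of $L_2(Q)$. Unmarked norms are Euclidean. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 2.1 Online and Statistical Regression

Let $\mathcal X$ be an arbitrary set.

**Assumption 1.** The class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ is convex and has at least two elements.

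In round $t$, the learner sees $x_t\in\mathcal X$, predicts $\hat y_t\in[-1,1]$, and then sees a loss $\ell_t:[-1,1]\to\mathbb R$. Its regret is
$$
\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t)).
$$

**Assumption 2.** For known $G,\beta>0$, each $\ell_t$ is $G$-Lipschitz and $e^{-\beta\ell_t}$ is concave.

Such losses are convex. The main example is $\ell_t(z)=(z-y_t)^2$ with $y_t\in[-2,2]$, for which $G=6$ and $\beta=1/18$. For this loss, let $\mathrm{Reg}_T(\mathcal F)$ be the infimum of the worst-case regret over deterministic strategies. A bound for a deterministic strategy on all sequences also covers adaptive adversaries.

The statistical counterpart is
$$
\mathrm{Risk}_T(\mathcal F)=\inf_{\hat f}\sup_P\Big\{\mathbb E(\hat f(X)-Y)^2-\inf_{f\in\mathcal F}\mathbb E(f(X)-Y)^2\Big\}.
$$
Here $P$ ranges over finitely supported laws on $\mathcal X\times[-2,2]$, the estimator $\hat f$ uses $T$ independent draws from $P$, and $(X,Y)$ is a fresh draw. Neither learner is required to output a member of $\mathcal F$.

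### 2.2 Dimensions and Entropy Numbers

**Definition 1.** Points $x_1,\dots,x_m$ are $\gamma$-shattered if there are levels $s_1,\dots,s_m$ such that, for every $\sigma\in\{\pm1\}^m$, some $f\in\mathcal F$ satisfies
$$
\sigma_t(f(x_t)-s_t)\ge\gamma/2\qquad(1\le t\le m).
$$
The supremum of such $m$ is $\mathrm{fat}_\gamma(\mathcal F)$. The sequential dimension $\mathrm{sfat}_\gamma(\mathcal F)$ is defined in the same way, except that $x_t$ and $s_t$ may depend on $\sigma_1,\dots,\sigma_{t-1}$. We then speak of a shattered tree of depth $m$.

Clearly $\mathrm{fat}_\gamma\le\mathrm{sfat}_\gamma$, and both vanish for $\gamma>2$. The uniform entropy numbers of $\mathcal F$ are
$$
\varepsilon_m=\sup_Q\,\inf\{u>0:\log\mathcal N(\mathcal F,uB_Q)\le m\},\qquad m\ge1,
$$
where $Q$ is finitely supported. They are positive because $\mathcal F$ contains a segment. By compactness in finite dimension, $\log\mathcal N(\mathcal F,\varepsilon_mB_Q)\le m$ for every $Q$.

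Let $d\le\infty$ be the affine dimension of $\mathcal F$. Our bounds depend on the weighted tail
$$
\Psi_n=\sum_{j=0}^{J_n}(j+1)^2\,2^j\,\varepsilon_{2^jn},\qquad J_n=\max\{0,\lceil\log_2(d/n)\rceil\}.\tag{1}
$$
If $\varepsilon_m\le Am^{-1/p}$ with $p<1$, then for every $d$,
$$
\Psi_n\le c_pAn^{-1/p},\qquad c_p=\sum_{j\ge0}(j+1)^22^{-j(1/p-1)}<\infty.\tag{2}
$$

**Illustrative example.** Suppose a forecaster competes with all mixtures of a dictionary $\mathcal G\subseteq[-1,1]^{\mathcal X}$ satisfying $\sup_Q\mathcal N(\mathcal G,uB_Q)=O(u^{-V})$. The convex hull of $\mathcal G$ has uniform entropy $O(u^{-2V/(V+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). For $0<V<2$, Theorem 2 below gives adversarial regret $O(T^{V/(2V+2)})$ with no further assumption on the dictionary. Thresholds have $V=2$ and force linear regret.

## 3 Algorithm Design

We describe the learner on a finite set $S\subseteq\mathcal X$. Its guarantee does not depend on $S$, so a compactness argument will extend it to all of $\mathcal X$.

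### 3.1 Kernel Covers

**Definition 2.** A *kernel cover* of $\mathcal F$ on $S$ consists of a finite set $\Lambda\subseteq\mathbb R^S$ and a map $\phi$ from $S$ to a Euclidean space with the following property. For every $f\in\mathcal F$, there are $g\in\Lambda$ and $\theta$ with $\|\theta\|\le1$ such that
$$
f(x)=g(x)+\langle\theta,\phi(x)\rangle\qquad(x\in S).
$$
An *$(N,R)$-design* on $S$ is a finite family of kernel covers $(\Lambda_i,\phi_i)$, with probability weights $\lambda_i$, such that
$$
\max_i\log|\Lambda_i|\le N,\qquad \max_{x\in S}\sum_i\lambda_i\|\phi_i(x)\|^2\le R^2.\tag{3}
$$

A kernel cover is thus a cover by translates of the unit ball of the kernel $\langle\phi(x),\phi(x')\rangle$. Identifying a translate costs regret of order $N$, and learning within the ball costs regret of order $R\sqrt T$. An individual feature map may be very large at some points. Only the average in (3) enters the analysis.

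### 3.2 Aggregated Gradient Descent

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. We extend each loss to the real line by
$$
\tilde\ell_t(z)=\min_{w\in[-1,1]}\{\ell_t(w)+G|z-w|\}=\ell_t(\operatorname{clip}z)+G|z-\operatorname{clip}z|.
$$
This function is convex and $G$-Lipschitz, and it agrees with $\ell_t$ on $[-1,1]$.

> **Algorithm 1: Aggregation over kernel covers**
>
> **Input:** an $(N,R)$-design with $R>0$, horizon $T$, constants $G,\beta$.
>
> Set $\eta=1/(GR\sqrt T)$. For each $i$ and $g\in\Lambda_i$, set $\theta_1^{i,g}=0$ and $w_1^{i,g}=1$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and compute $z_t^{i,g}=g(x_t)+\langle\theta_t^{i,g},\phi_i(x_t)\rangle$.
> 2. For each cover, compute $\hat y_t^i=\sum_gw_t^{i,g}\operatorname{clip}(z_t^{i,g})\big/\sum_gw_t^{i,g}$.
> 3. Predict $\hat y_t=\sum_i\lambda_i\hat y_t^i$ and observe $\ell_t$.
> 4. Choose $a_t^{i,g}\in\partial\tilde\ell_t(z_t^{i,g})$ and set $\theta_{t+1}^{i,g}=\theta_t^{i,g}-\eta\,a_t^{i,g}\phi_i(x_t)$.
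> 5. Set $w_{t+1}^{i,g}=w_t^{i,g}\exp\{-\beta\ell_t(\operatorname{clip}z_t^{i,g})\}$.

The weights $\lambda_i$ are never updated. For this reason, the number of covers does not appear in the regret.

## 4 Theoretical Guarantees

We state the general inequality first, followed by its consequence for polynomial rates.

**Theorem 1.** *Under Assumptions 1 and 2, let $n,T\ge1$ be integers with $\Psi_n<\infty$. There is a deterministic strategy whose regret on every sequence is at most*
$$
\frac{3n}{\beta}+CG\sqrt{nT}\,\Psi_n.\tag{4}
$$
*Moreover, for every $\gamma>0$,*
$$
\mathrm{sfat}_\gamma(\mathcal F)\le Cn\,(1+\Psi_n/\gamma)^2.\tag{5}
$$

**Theorem 2.** *Under Assumption 1, the following are equivalent for each $0<p<1$:*

- *(a) $\mathrm{fat}_\gamma(\mathcal F)=O(\gamma^{-p})$;*
- *(b) $\varepsilon_m=O(m^{-1/p})$;*
- *(c) $\mathrm{Risk}_T(\mathcal F)=O(T^{-2/(2+p)})$;*
- *(d) $\mathrm{sfat}_\gamma(\mathcal F)=O(\gamma^{-p})$;*
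- *(e) $\mathrm{Reg}_T(\mathcal F)=O(T^{p/(2+p)})$.*

*The bounds are understood for all $0<\gamma\le1$ and $m,T\ge1$. In each implication, the resulting constant depends only on $p$ and the assumed constant.*

The new implications are those from (a)–(c) to (d) and (e).

**Remark 1.** Convexity cannot be dropped. Thresholds have fat-shattering dimension at most one at every scale and are not online learnable. For a nonconvex class, Theorem 1 applies to its convex hull.

**Remark 2.** Consider realizable contextual bandits with $K$ actions and rewards in $[0,1]$. Given an online regression oracle with square-loss regret $\mathcal R$, SquareCB has regret $O(\sqrt{KT\mathcal R}+\sqrt{KT\log(2/\delta)})$ with probability at least $1-\delta$ (Foster and Rakhlin, 2020, Theorem 1). Hence a convex reward class satisfying (a) admits regret
$$
O\big(\sqrt K\,T^{(1+p)/(2+p)}+\sqrt{KT\log(2/\delta)}\big)
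$$
with adversarial contexts. No sequential complexity assumption is needed.

Theorem 1 rests on the next three lemmas.

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. Under Assumption 1, let $\Psi_n<\infty$ and let $Q$ have finite support $S$. Then $\mathcal F$ has a kernel cover on $S$ with*
$$
\log|\Lambda|\le3n,\qquad \mathbb E_{x\sim Q}\|\phi(x)\|^2\le C_1^2\,n\Psi_n^2.
$$

**Lemma 2.** *Under Assumption 1, if $\Psi_n<\infty$, then $\mathcal F$ has a $(3n,\,C_1\sqrt{2n}\,\Psi_n)$-design on every finite $S\subseteq\mathcal X$.*

**Lemma 3.** *Suppose a class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ has an $(N,R)$-design on $S$, with $R>0$.*

- *(i) Under Assumption 2, Algorithm 1 has regret at most $N/\beta+GR\sqrt T$ whenever all covariates lie in $S$.*
- *(ii) Every $\gamma$-shattered tree with points in $S$ has depth at most $(\sqrt{2N}+4R/\gamma)^2$.*

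**Proof sketch.** Fix $Q$ and consider the difference set $\mathcal F-\mathcal F$ in $L_2(Q)$. In dimension $M$, Pisier's theorem supplies an ellipsoid that covers this set efficiently and is efficiently covered by it. The second property transfers the entropy bound to the ellipsoid. Hence at most half of its axes are much longer than $\varepsilon_M$. We split off the short axes and repeat on the span of the long ones.

This produces orthogonal blocks of dimensions at most $M_j=2^jn$. Up to powers of $j$, an entropy budget of $n/j^2$ covers block $j$ at radius $2^{j/2}\varepsilon_{M_j}$. For a ball of this radius, the square root of the kernel trace is at most $\sqrt{M_j}\,2^{j/2}\varepsilon_{M_j}=\sqrt n\,2^j\varepsilon_{M_j}$. Summing over blocks gives Lemma 1. The two factors of $2^{j/2}$ explain why the threshold is $p=1$.

Lemma 2 follows by separating two convex subsets of $\mathbb R^S$. For Lemma 3, the bounds for gradient descent and the perceptron are linear in $\sum_t\|\phi_i(x_t)\|^2$, so they can be averaged using (3). Appendices C and D give the details.

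## 5 Extension to the Critical Exponent

At $p=1$, the series in (2) diverges. The next theorem describes what remains true there. Its first part is classical and is included to show that Theorem 2 is sharp.

**Theorem 3.**

- *(i) The nondecreasing functions from $[0,1]$ to $[-1,1]$ satisfy $\mathrm{fat}_\gamma\le2/\gamma$ and $\mathrm{Risk}_T=O(T^{-2/3})$. They have $\mathrm{sfat}_2=\infty$ and $\mathrm{Reg}_T\ge T$.*
- *(ii) Under Assumption 1, suppose $d<\infty$ and $\mathrm{fat}_\gamma\le A/\gamma$ for all $\gamma>0$, where $A\ge1$. Then*
$$
\mathrm{sfat}_\gamma\le\frac{CA\log^3(2d)}{\gamma},\qquad \mathrm{Reg}_T\le CA^{2/3}T^{1/3}\log^2(2d).
$$
- *(iii) Under Assumption 1, if $\mathrm{fat}_\gamma=o(1/\gamma)$ as $\gamma\to0$, then $\mathrm{Reg}_T=o(T)$.*
- *(iv) For every nonincreasing sequence $h_k\in(0,1]$ tending to zero, there is a convex class with $\mathrm{fat}_\gamma=o(1/\gamma)$ and $\mathrm{Reg}_T\ge Th_T^2/4$ for all $T$.*

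Part (i) rules out the equivalence in Theorem 2 for every $p\ge1$. Restricting that example to $d$ points gives $\mathrm{sfat}_2\ge\lfloor\log_2d\rfloor$, so at least one logarithm is necessary in the dimension bound of part (ii). The parameter $d$ in part (ii) is the dimension of the class, and the domain may still be infinite.

## 6 Discussion

For convex classes, every polynomial statistical rate between $T^{-2/3}$ and $T^{-1}$, endpoints excluded, is achievable against an adversary. An analysis under independent sampling therefore suffices to establish the online rate in this range.

The result concerns minimax rates and makes no claim of computational efficiency. The covers come from an existence theorem, Algorithm 1 keeps exponentially many experts, and the strategy on an infinite domain is obtained by compactness. It would be useful to know whether an optimization oracle for $\mathcal F$ can achieve the same regret efficiently. We also leave open the correct power of the logarithm in Theorem 3(ii), and the sharp dependence on $d$ when $p>1$.

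## Appendix A Detailed Related Work

**Sequential complexities.** Rakhlin et al. (2015) characterize online learnability by sequential dimensions. Rakhlin and Sridharan (2014) derive square-loss rates from sequential entropy, and Block et al. (2021) sharpen the relations among sequential complexity measures. These results start from a sequential quantity, whereas Theorem 1 starts from an ordinary one. On a finite domain, the covering bound of Alon et al. (1997) relates the two kinds of dimension, with a loss that grows with the size of the domain.

**Linear classes in normed spaces.** Online rates for linear classes are tied to martingale type (Srebro et al., 2011). Foster et al. (2017) obtain regret bounds in terms of empirical Rademacher complexity under decoupling (UMD) conditions. Bullins et al. (2026) estimate the sequential dimension for pairs of $\ell_p$ balls. We assume no martingale inequality and no particular norm.

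**Restricted adversaries.** Ordinary dimensions control regret when the covariates are smoothed (Block et al., 2022) or announced in advance (Raman et al., 2025). Blanchard et al. (2026) study which distributional constraints permit such conclusions. Our results place no constraint on the covariates.

**Convexity and entropy.** The closest use of convexity to control a sequential quantity is by Hu et al. (2025). They show that polylogarithmic sup-norm entropy gives a polylogarithmic eluder dimension. We use a point-evaluation version of their triangular volume argument in Theorem 3(iii). Ullrich (2025) proves a related comparison between sampling numbers and sup-norm entropy numbers. At polynomial entropy, the eluder dimension can have a strictly larger exponent (Appendix F).

**Techniques.** Regular ellipsoids and the method of repeatedly halving the dimension come from the work of Milman and Pisier; see Pisier (1989). The separation step in Lemma 2 is the duality familiar from optimal design (Kiefer and Wolfowitz, 1960). Gaillard and Gerchinovitz (2015) already combine exponential weights on a coarse cover with a gradient method for the remainder, using sup-norm nets. The regret calculations in Lemma 3 are standard (Cesa-Bianchi and Lugosi, 2006). What is new is the construction of suitable covers from convexity and uniform $L_2$ entropy alone.

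## Appendix B Useful Math Tools

The first tool is the existence of regular $M$-ellipsoids. We use its entropy form, with the known dependence of the constant on the exponent (Pisier, 1989, Theorem 7.13 and its corollaries).

**Lemma 4 (Pisier).** *There is an absolute constant $C_0\ge1$ with the following property. Let $K$ be a symmetric convex body in a space of dimension at most $M$, and let $0<a\le1/2$. There is a centered ellipsoid $E$ in that space such that, for every real $0<l\le M$,*
$$
\log\mathcal N(K,tE)\le l\quad\text{and}\quad\log\mathcal N(E,tK)\le l
\qquad\text{whenever }t\ge\frac{C_0}{\sqrt a}\Big(\frac Ml\Big)^{1/2+a}.
$$

The usual statement has dimension exactly $M$ and allows $2^{k-1}$ translates at the dilation corresponding to an integer $l=k$. Taking $k=\lceil l\rceil$ gives the form above. For a smaller dimension $M'$, apply it with $\min\{l,M'\}$.

The second tool converts dimension to entropy without a logarithmic loss (Rudelson and Vershynin, 2006).

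**Lemma 5 (Rudelson–Vershynin).** *Let $v$ be decreasing and $a>2$. Suppose that $\mathrm{fat}_\gamma(\mathcal F)\le v(\gamma)$ and $v(a\gamma)\le v(\gamma)/2$ for all $\gamma>0$. Then, for all finitely supported $Q$ and all $u>0$,*
$$
\log\mathcal N(\mathcal F,uB_Q)\le C_a\,v(cu),
$$
*where $C_a$ depends only on $a$.*

The last tool is the classical rate of least squares (Mendelson, 2002; Koltchinskii, 2006). It is used only in Theorem 3(i).

**Lemma 6.** *If $\mathcal F\subseteq[-1,1]^{\mathcal X}$ is convex and $\sup_Q\log\mathcal N(\mathcal F,uB_Q)=O(u^{-p})$ for some $0<p<2$, then $\mathrm{Risk}_T(\mathcal F)=O(T^{-2/(2+p)})$.*

## Appendix C Proofs of the Covering Guarantees

We first build a cover for one distribution and then mix covers to control all points.

**Proof of Lemma 1.** We work in the Euclidean space $L_2(Q)$, whose elements are the functions on $S$. Write $P_V$ for the orthogonal projection onto a subspace $V$, and $B_V$ for the unit ball of $V$.

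Let $K$ be the closure of $\mathcal F-\mathcal F$ in this space. It is compact, convex, and symmetric. Taking differences of the centers of a cover of $\mathcal F$, and then projecting, gives
$$
\log\mathcal N(P_VK,\,2\varepsilon_mB_V)\le2m\qquad\text{for every }V\text{ and }m\ge1.\tag{6}
$$
Put $M_j=2^jn$, and let $J$ be the least $j\ge0$ with $M_j\ge\dim\operatorname{span}K$. Then $J$ is finite and $J\le J_n$.

*Step 1: an orthogonal decomposition.* Starting from $V_J=\operatorname{span}K$, we construct $V_J\supseteq\dots\supseteq V_0$ with $\dim V_j\le M_j$. For $j\ge1$, set
$$
b_j=C_0\sqrt{2j},\qquad \rho_j=2e^6b_j\varepsilon_{M_j}.
$$
Suppose $V_j$ has been constructed. If $V_j=\{0\}$, set $V_{j-1}=\{0\}$; the covering claims below are then trivial. Otherwise, $K_j=P_{V_j}K$ is a symmetric convex body in $V_j$. Let $E_j\subseteq V_j$ be the ellipsoid given by Lemma 4 for $K_j$, with $M=M_j$ and $a=1/(2j)$.

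Taking $l=M_j$ in Lemma 4 gives $\log\mathcal N(E_j,b_jK_j)\le M_j$. Together with (6), this yields
$$
\log\mathcal N(E_j,\,2b_j\varepsilon_{M_j}B_{V_j})\le3M_j.\tag{7}
$$
Let $V_{j-1}$ be the span of the principal semiaxes of $E_j$ that are longer than $\rho_j$, and let $k=\dim V_{j-1}$. The projection of $E_j$ onto $V_{j-1}$ contains $\rho_jB_{V_{j-1}}$. Projecting the cover in (7) and comparing $k$-dimensional volumes gives
$$
e^{6k}=\Big(\frac{\rho_j}{2b_j\varepsilon_{M_j}}\Big)^k\le e^{3M_j}.
$$
Hence $k\le M_j/2=M_{j-1}$, as required.

Let $W_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$, and put $W_0=V_0$. Then $\operatorname{span}K$ is the orthogonal sum of $W_0,\dots,W_J$, and $\dim W_j\le M_j$. For $j\ge1$, the space $W_j$ is spanned by the remaining semiaxes of $E_j$, so
$$
P_{W_j}E_j\subseteq\rho_jB_{W_j}.\tag{8}
$$

*Step 2: covering each block.* For $j\ge1$, set $l_j=n/(2j^2)$. Then $M_j/l_j=2^{j+1}j^2\le16^j$, and therefore
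$$
(M_j/l_j)^{1/2+1/(2j)}\le4j\,2^{(j+1)/2}.
$$
By Lemma 4, at most $e^{l_j}$ translates of $4j\,2^{(j+1)/2}b_jE_j$ cover $K_j$. Project this cover onto $W_j$ and use (8). We obtain a set $\Lambda^{(j)}\subseteq W_j$ with $\log|\Lambda^{(j)}|\le l_j$ such that
$$
P_{W_j}K\subseteq\Lambda^{(j)}+r_jB_{W_j},\qquad r_j=4j\,2^{(j+1)/2}b_j\rho_j.
$$
For $j=0$, inequality (6) gives the same inclusion with $\log|\Lambda^{(0)}|\le2n$ and $r_0=2\varepsilon_n$.

Let $C_1=16\sqrt2\,e^6C_0^2$. Then $0<r_j\le C_1(j+1)^22^{j/2}\varepsilon_{M_j}$ for every $j$, so
$$
Z:=\sum_{j=0}^J\sqrt{M_j}\,r_j\le C_1\sqrt n\,\Psi_n.\tag{9}
$$

*Step 3: assembling the cover.* Fix $f_0\in\mathcal F$, and set $\Lambda=f_0+\Lambda^{(0)}+\dots+\Lambda^{(J)}$. Then
$$
\log|\Lambda|\le2n+\sum_{j\ge1}\frac n{2j^2}\le3n.
$$
Put $\omega_j=\sqrt{M_j}\,r_j/Z$, so that $\sum_j\omega_j=1$. Choose an orthonormal basis $(u_{j,k})_k$ of each $W_j$, and define
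$$
\phi(x)=\Big(\frac{r_j}{\sqrt{\omega_j}}\,u_{j,k}(x)\Big)_{j,k}.
$$
For $f\in\mathcal F$, we have $f-f_0\in K$. By Step 2, we may write $f=g+\sum_jh_j$ on $S$, with $g\in\Lambda$ and $h_j\in r_jB_{W_j}$. Set
$$
\theta_{j,k}=\frac{\sqrt{\omega_j}}{r_j}\,\langle h_j,u_{j,k}\rangle_{L_2(Q)}.
$$
Then $f=g+\langle\theta,\phi\rangle$ on $S$, and $\|\theta\|^2\le\sum_j\omega_j=1$. Thus $(\Lambda,\phi)$ is a kernel cover. Finally,
$$
\mathbb E_Q\|\phi\|^2=\sum_j\frac{r_j^2\dim W_j}{\omega_j}\le\sum_j\frac{M_jr_j^2}{\omega_j}=Z^2,
$$
and (9) completes the proof. ∎

**Proof of Lemma 2.** Put $\tau=C_1^2n\Psi_n^2>0$. Each kernel cover on $S$ with $\log|\Lambda|\le3n$ defines a nonnegative vector $(\|\phi(x)\|^2)_{x\in S}$. Let $D\subseteq\mathbb R^S$ be the convex hull of these vectors. It is nonempty by Lemma 1. It suffices to show that $D$ meets the open convex set
$$
U=\{v\in\mathbb R^S:v(x)<2\tau\text{ for all }x\in S\},
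$$
because a point of $D\cap U$ is a finite convex combination of the required kind.

Suppose the two sets are disjoint. There is then a nonzero $q\in\mathbb R^S$ with $\sup_{v\in U}\langle q,v\rangle\le\inf_{v\in D}\langle q,v\rangle$. Since $U$ is unbounded below in every coordinate, $q$ is nonnegative, and we normalize it to a probability vector. It follows that $\langle q,v\rangle\ge2\tau$ for all $v\in D$.

The distribution $Q=\frac23q+\frac13\operatorname{Unif}(S)$ has support $S$. As the vectors in $D$ are nonnegative, $\langle Q,v\rangle\ge4\tau/3$ for all $v\in D$. But Lemma 1 provides $v\in D$ with $\langle Q,v\rangle\le\tau$, a contradiction. ∎

## Appendix D Proofs of the Regret and Dimension Guarantees

We analyze a given design, remove the restriction to finite domains, and then prove the equivalence.

### D.1 Regret and Shattered Trees

**Proof of Lemma 3(i).** Fix a sequence, a comparator $f\in\mathcal F$, and an index $i$. Write $f=g+\langle\theta^*,\phi_i\rangle$ with $g\in\Lambda_i$ and $\|\theta^*\|\le1$. We omit the superscripts $i,g$ for this expert. Since $\ell_t(\operatorname{clip}z)\le\tilde\ell_t(z)$ and $|a_t|\le G$, convexity of $\tilde\ell_t$ gives
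$$
\begin{aligned}
\ell_t(\operatorname{clip}z_t)-\ell_t(f(x_t))
&\le a_t\langle\theta_t-\theta^*,\phi_i(x_t)\rangle\\
&\le\frac{\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2}{2\eta}+\frac{\eta G^2}{2}\|\phi_i(x_t)\|^2.
\end{aligned}\tag{10}
$$
Let $\Omega_t=\sum_{g'\in\Lambda_i}w_t^{i,g'}$. Concavity of $e^{-\beta\ell_t}$ implies $\Omega_{t+1}/\Omega_t\le e^{-\beta\ell_t(\hat y_t^i)}$. We also have $\Omega_1\le e^N$ and $\Omega_{T+1}\ge w_{T+1}^{i,g}$. Hence
$$
\sum_t\ell_t(\hat y_t^i)\le\sum_t\ell_t(\operatorname{clip}z_t)+N/\beta.
$$
Combining this with the sum of (10) over $t$ yields
$$
\sum_t\big[\ell_t(\hat y_t^i)-\ell_t(f(x_t))\big]\le\frac N\beta+\frac1{2\eta}+\frac{\eta G^2}{2}\sum_t\|\phi_i(x_t)\|^2.
$$
Now average over $i$ with weights $\lambda_i$. By convexity of $\ell_t$ and (3), the regret against $f$ is at most
$$
\frac N\beta+\frac1{2\eta}+\frac{\eta G^2R^2T}{2}=\frac N\beta+GR\sqrt T.\qquad∎
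$$

**Proof of Lemma 3(ii).** Consider a $\gamma$-shattered tree of depth $m\ge1$. Follow a uniformly random path $\sigma$, with points $x_t$ and levels $s_t$. Put $\eta=1/(R\sqrt m)$.

For each $i$ and $g\in\Lambda_i$, run the following perceptron from $\theta_1=0$. It guesses that $\sigma_t$ is the sign of $g(x_t)+\langle\theta_t,\phi_i(x_t)\rangle-s_t$, with ties resolved as $+1$. After a mistake it sets $\theta_{t+1}=\theta_t+\eta\sigma_t\phi_i(x_t)$, and otherwise it keeps $\theta_t$. Let $L_{i,g}$ be its number of mistakes.

Each guess depends only on earlier signs, so $L_{i,g}$ is binomial with parameters $m$ and $1/2$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$
\mathbb E\min_{g\in\Lambda_i}L_{i,g}\ge\frac m2-\sqrt{\frac{mN}{2}}.\tag{11}
$$

For an upper bound, fix the path and choose $f\in\mathcal F$ that realizes it. Write $f=g+\langle\theta^*,\phi_i\rangle$ as in Definition 2. Whenever the perceptron for this $g$ errs, we have $\sigma_t\langle\theta^*-\theta_t,\phi_i(x_t)\rangle\ge\gamma/2$, and so
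$$
\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-\eta\gamma+\eta^2\|\phi_i(x_t)\|^2.
$$
Summing over the mistakes shows that, on every path,
$$
\min_{g\in\Lambda_i}L_{i,g}\le\frac1{\eta\gamma}+\frac\eta\gamma\sum_{t=1}^m\|\phi_i(x_t)\|^2.
$$
Take expectations, average over $i$, and apply (3) and (11). We obtain
$$
\frac m2-\sqrt{\frac{mN}2}\le\frac1{\eta\gamma}+\frac{\eta mR^2}{\gamma}=\frac{2R\sqrt m}{\gamma}.
$$
Dividing by $\sqrt m/2$ proves the claim. ∎

### D.2 Arbitrary Domains

**Proof of Theorem 1.** By Lemma 2, every finite $S$ admits a design with $N=3n$ and $R=C_1\sqrt{2n}\,\Psi_n$. A tree of finite depth contains finitely many points, so Lemma 3(ii) proves (5).

A deterministic strategy assigns a number in $[-1,1]$ to every history $(x_1,\ell_1,\dots,x_{t-1},\ell_{t-1},x_t)$ with $t\le T$. The set of strategies is compact in the product topology. On a fixed sequence, the regret is a continuous function of $T$ of these coordinates. The strategies that satisfy (4) on that sequence therefore form a closed set.

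Any finite collection of sequences uses a finite set $S$ of covariates. By Lemma 3(i), Algorithm 1 on $S$, extended arbitrarily to other histories, satisfies (4) on all of them. The closed sets thus have the finite intersection property, and some strategy belongs to all of them. ∎

### D.3 Completion of the Equivalence

**Proof of Theorem 2.**

*(a) implies (b).* Suppose $\mathrm{fat}_\gamma\le A\gamma^{-p}$ for $\gamma\le1$. The dimension is nonincreasing in $\gamma$ and vanishes for $\gamma>2$. Hence it is bounded by $v(\gamma)=2A\gamma^{-p}$ at all scales. Apply Lemma 5 with $a=2^{1/p}$.

*(b) implies (d) and (e).* By (2), $\Psi_n=O(n^{-1/p})$. Taking $n=\lceil\gamma^{-p}\rceil$ in (5) gives (d). Taking $n=\lceil T^{p/(2+p)}\rceil$ in (4) gives
$$
\mathrm{Reg}_T=O\big(n+\sqrt T\,n^{1/2-1/p}\big)=O(T^{p/(2+p)}).
$$

*(d) implies (a).* This is immediate from Definition 1.

*(e) implies (c).* Run an online strategy on the sample, and let $f_t$ be its prediction function after $t-1$ observations. This function is independent of observation $t$. By Jensen's inequality, the expected excess risk of $T^{-1}\sum_tf_t$ is at most the worst-case regret divided by $T$. Hence $\mathrm{Risk}_T\le\mathrm{Reg}_T/T$.

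*(c) implies (a).* We use Assouad's argument. Let $x_1,\dots,x_m$ be $\gamma$-shattered with levels $s_i$, where $m\ge1$ and $\gamma\le1$.

For each $\sigma\in\{\pm1\}^m$, there is $f_\sigma\in\mathcal F$ with $f_\sigma(x_i)=s_i+\sigma_i\gamma/2$ for all $i$. To see this, take two functions whose sign patterns differ only at $x_1$. A convex combination of them attains the desired value at $x_1$ and preserves the inequalities at the other points. Do this for every pattern on $x_2,\dots,x_m$, and then repeat at $x_2$, and so on.

Under $P_\sigma$, let $X$ be uniform on these points and let $Y\in\{-2,2\}$ have conditional mean $f_\sigma(X)$. The excess risk of $\hat f$ is then $m^{-1}\sum_i\mathbb E(\hat f(x_i)-f_\sigma(x_i))^2$.

The conditional probabilities of $Y=2$ lie in $[1/4,3/4]$, and flipping $\sigma_i$ changes one of them by $\gamma/4$. The divergence between the two sample laws is therefore at most
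$$
\frac Tm\cdot\frac{(\gamma/4)^2}{3/16}=\frac{T\gamma^2}{3m}.
$$
Choose $T=\lfloor m/\gamma^2\rfloor\ge m/(2\gamma^2)$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\sigma$, the sign of $\hat f(x_i)-s_i$ consequently differs from $\sigma_i$ with probability at least $1/4$. On that event, the squared error at $x_i$ is at least $\gamma^2/4$. Thus $\mathrm{Risk}_T\ge\gamma^2/16$.

If $\mathrm{Risk}_T\le AT^{-2/(2+p)}$ for all $T$, we conclude that $m\le2\gamma^2T\le2(16A)^{1+p/2}\gamma^{-p}$. ∎

## Appendix E Proofs for the Critical Exponent

**Proof of Theorem 3(i).** Suppose $x_1<\dots<x_m$ are $\gamma$-shattered. A pattern with $+$ at $x_i$ and $-$ at $x_{i+1}$ forces $s_{i+1}\ge s_i+\gamma$. Also, $s_1\ge-1+\gamma/2$ and $s_m\le1-\gamma/2$. Hence $m\le2/\gamma$, and Lemmas 5 and 6 give the risk bound.

The class contains all nondecreasing $\{\pm1\}$-valued thresholds. Bisection therefore gives $2$-shattered trees of every depth. An adversary following such a tree can choose $y_t\in\{\pm1\}$ with $y_t\hat y_t\le0$. The learner loses at least one per round, while some threshold has zero loss. ∎

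**Proof of Theorem 3(ii).** Lemma 5 with $a=4$ gives $\varepsilon_m\le CA/m$. Put $L=\log(2d)$. Since $J_n+1\le CL$, definition (1) gives $\Psi_n\le CAL^3/n$. For $\gamma\le2$, take $n=\lceil AL^3/\gamma\rceil$ in (5). For the regret, take $n=\lceil A^{2/3}L^2T^{1/3}\rceil$ in (4). ∎

**Proof of Theorem 3(iii).** We first show that $m\varepsilon_m\to0$. For each $\delta>0$, there is $A_\delta$ such that $\mathrm{fat}_\gamma\le\delta/\gamma+A_\delta/\sqrt\gamma$ at all scales. Lemma 5 with $a=4$ bounds the uniform entropy by $C(\delta/u+A_\delta/\sqrt u)$. At $u=2C\delta/m$, this is at most $m$ for all large $m$. Thus $\limsup_m m\varepsilon_m\le2C\delta$, and $\delta$ was arbitrary.

Next we apply the triangular volume argument of Hu et al. (2025) to point evaluations. Fix $m$, and put $H=\mathcal F-\mathcal F$ and $r=2e^2m\varepsilon_m$. For as long as possible, choose $h_k\in H$ and $x_k\in\mathcal X$ such that
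$$
h_k(x_1)=\dots=h_k(x_{k-1})=0,\qquad |h_k(x_k)|>r.
$$
Suppose this continues for $m$ steps. The points are distinct, and the matrix $(h_k(x_i))$ is triangular. The restriction of $H$ to these points contains the convex hull of the vectors $\pm h_k$, whose volume exceeds $(2r)^m/m!$.

Let $Q$ be uniform on the same points. The restriction of $H$ is covered by at most $e^{2m}$ translates of $2\varepsilon_mB_Q$. Each translate lies in an $\ell_1$ ball of radius $2m\varepsilon_m$. Their total volume is at most $e^{2m}(4m\varepsilon_m)^m/m!=(2r)^m/m!$, a contradiction.

The procedure therefore stops at a finite set $S$, and every $h\in H$ that vanishes on $S$ has $\|h\|_\infty\le r$.

The symmetric convex set $H|_S$ is a neighborhood of zero in its span, and $\mathcal F|_S$ is a bounded subset of a translate of that span. Hence there is a finite $\mathcal G\subseteq\mathcal F$ with the following property: for every $f\in\mathcal F$, there are $g\in\mathcal G$ and $h\in H$ with $f-g=rh$ on $S$. The function $(f-g-rh)/(1+r)$ belongs to $H$ and vanishes on $S$. Since $\|h\|_\infty\le2$, it follows that
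$$
\|f-g\|_\infty\le r(1+r)+2r.
$$
Exponential weights over $\mathcal G$ now gives $\mathrm{Reg}_T\le18\log|\mathcal G|+6Tr(3+r)$. Divide by $T$ and let $T\to\infty$. Then let $m\to\infty$, so that $r\to0$. ∎

**Proof of Theorem 3(iv).** Let $\mathcal X=\{(k,i):k\ge1,\ 1\le i\le2^k\}$. With the convention $f(k,0)=0$, define
$$
\mathcal F=\Big\{f:\sum_{k\ge1}\frac1{h_k}\sum_{i=1}^{2^k}|f(k,i)-f(k,i-1)|\le1\Big\}.
$$
This class is convex, symmetric, and bounded by one.

Suppose a finite set with $m_k$ points in block $k$ is $\gamma$-shattered. Choose signs $\sigma$ that alternate within each block. Half the difference of the functions realizing $\sigma$ and $-\sigma$ is a member $f$ of $\mathcal F$ with $\sigma_xf(x)\ge\gamma/2$ at all these points. Its variation in block $k$ is at least $\gamma m_k/2$, so $\sum_km_k/h_k\le2/\gamma$. The first $k$ blocks contain fewer than $2^{k+1}$ points. Hence $\mathrm{fat}_\gamma\le2^{k+1}+2h_k/\gamma$ for every $k$, which proves $\mathrm{fat}_\gamma=o(1/\gamma)$.

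The class contains $2^T$ thresholds of height $h_T$ supported on block $T$. An adversary can bisect them for $T$ rounds, each time choosing the label in $\{0,h_T\}$ farther from the prediction. The learner loses at least $h_T^2/4$ per round, and one threshold has zero loss. ∎

## Appendix F Comparison with Other Complexity Measures

We give one class on which three familiar ways of bounding sequential complexity all lose a polynomial factor.

**Proposition 1.** *For each $0<p<1$, there is a convex class $\mathcal F$ with $\mathrm{fat}_\gamma(\mathcal F)=O(\gamma^{-p})$ such that, as $u\to0$:*

- *(i) its sup-norm entropy at radius $u$ is $\Omega(u^{-2p/(2-p)})$;*
- *(ii) its eluder dimension at scale $u$ is $\Omega(u^{-p/(1-p)})$;*
- *(iii) every unit ball $B$ of a reproducing kernel Hilbert space with $B\supseteq\mathcal F$ has $\mathrm{fat}_u(B)=\Omega(u^{-2p/(2-p)})$.*

**Proof.** Put $b=1/p-1/2$. Define a class on the unit ball of $\ell_2$ and a class on $\mathbb N$ by
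$$
\mathcal F_1=\Big\{\langle w,\cdot\rangle:\sum_jj^{2b}w_j^2\le1\Big\},\qquad
\mathcal F_2=\Big\{f:\sum_jj^{1/p-1}|f(j)|\le1\Big\}.
$$
Let $\mathcal F=\mathcal F_1\times\mathcal F_2$ act on the disjoint union of the two domains. Its fat-shattering dimension is at most the sum of the two dimensions.

The first $m$ coefficients in $\mathcal F_1$ range over an ellipsoid that contains the ball of radius $m^{-b}$. By the volume bound, this ellipsoid has an $m^{-b}$-net of size at most $3^m\prod_{j\le m}(m/j)^b\le(3e^b)^m$. The remaining coefficients have norm at most $m^{-b}$. Thus $\phi(x)=2m^{-b}x$ gives an $(O(m),2m^{-b})$-design on every finite set. Lemma 3(ii) with $m=\lceil\gamma^{-p}\rceil$ yields $\mathrm{fat}_\gamma(\mathcal F_1)=O(\gamma^{-p})$.

If $\mathcal F_2$ shatters $2m$ points at scale $\gamma$, symmetry and convexity give a member that is at least $\gamma/2$ on all of them. At least $m$ of the points exceed $m$. Hence $m^{1/p}\gamma/2\le1$, and $\mathrm{fat}_\gamma(\mathcal F_2)=O(\gamma^{-p})$.

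For (i), the sup norm on $\mathcal F_1$ is the Euclidean norm of $w$. The class contains an $m$-dimensional ball of radius $m^{-b}$, so its entropy at radius $m^{-b}/2$ is at least $m\log2$. Finally, $1/b=2p/(2-p)$.

For (ii), $\mathcal F$ contains zero and the spikes $j^{1-1/p}\mathbf 1_{\{j\}}$. Each spike vanishes at all smaller integers. The integers with $j^{1-1/p}>u$, in increasing order, therefore form an independent sequence in the sense of Russo and Van Roy (2013).

For (iii), the ball $B$ contains $m^{1-1/p}\mathbf 1_{\{j\}}$ for $j\le m$. A sum of these functions with independent random signs has expected squared Hilbert norm at most $m$. By Markov's inequality, $B$ contains $2^{-1/2}m^{-b}\sum_j\sigma_j\mathbf 1_{\{j\}}$ for at least half of all $\sigma\in\{\pm1\}^m$. By the Sauer–Shelah lemma, these sign vectors shatter $\lfloor m/2\rfloor$ coordinates. Hence $\mathrm{fat}_u(B)\ge\lfloor m/2\rfloor$ at $u=\sqrt2\,m^{-b}$. ∎

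Substituting the exponent $2p/(2-p)$ into the earlier regret bounds of Table 1 gives $T^{p/2}$, whereas Theorem 2 gives $T^{p/(2+p)}$. This compares the resulting upper bounds. It is not a lower bound on the regret of any particular algorithm.
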